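# A parity proof of the four-vertex bound for two-row cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the mixed integer set given by two rows of a simplex tableau, with rational data, two free integer variables and nonnegative continuous variables. A facet defining inequality with positive coefficients determines a polygon, spanned by the fractional point $f$ and one point on each ray. We give a short, self-contained proof that this polygon has at most four vertices other than $f$. When $f$ is not a vertex, in particular when the rays positively span the plane, this is the four-vertex theorem of Andersen, Louveaux, Weismantel and Wolsey. An example shows that $f$ can otherwise be a fifth vertex. The proof consists of one dimension count and one midpoint argument, and uses no classification of lattice-free sets.

## 1 Introduction

This paper gives a short proof of the main theorem of Andersen, Louveaux, Weismantel and Wolsey [1] on cutting planes from two rows. Take two rows of a simplex tableau whose basic variables are integer. Drop the sign constraints on these two variables and the integrality constraints on the nonbasic ones. What remains is a set

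$$P_I := \Big\{(x,s)\in\mathbb Z^2\times\mathbb R^n_+ : x=f+\sum_{j\in N}s_jr^j\Big\}, \tag{1}$$

where $N:=\{1,\dots,n\}$, $f\in\mathbb Q^2\setminus\mathbb Z^2$, and the *rays* $r^j\in\mathbb Q^2$ are nonzero. We assume $P_I\neq\emptyset$ and study valid inequalities

$$\sum_{j\in N}\alpha_js_j\ge 1,\qquad\text{where }\alpha_j>0\text{ for all }j\in N. \tag{2}$$

Facets that cut off $(f,0)$ and have a zero coefficient are split cuts [1, Lemma 4] and are not our subject. In the spirit of Balas' intersection cuts [2], inequality (2) is represented in the plane by the polygon

$$L_\alpha:=\Big\{f+\sum_{j\in N}s_jr^j : s\in\mathbb R^n_+,\ \alpha^Ts\le 1\Big\}.$$

Theorem 2 of [1] states that $L_\alpha$ has at most four vertices if (2) defines a facet of $\operatorname{conv}(P_I)$. This statement needs a qualification concerning $f$. Lemma 3(iii) of [1] places $f$ in the interior of every two-dimensional $L_\alpha$, but that is true only when the rays positively span $\mathbb R^2$. Dey and Louveaux [8, Proposition 2.3] quote the result under this hypothesis. If $f$ is a vertex and is counted, the bound can fail.

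**Example 1:** Let

$$v^1=(\tfrac14,-\tfrac12),\quad v^2=(-\tfrac12,1),\quad v^3=(\tfrac32,1),\quad v^4=(\tfrac34,-\tfrac12),$$

and let $r^j:=v^j-f$. For both $f=(\frac12,\frac12)$ and $f=(\frac12,-\frac34)$, the inequality $s_1+s_2+s_3+s_4\ge1$ defines a facet. The polygon $L_\alpha$ is a quadrangle in the first case and a pentagon in the second. We verify this in Section 3. ■

We therefore prove the theorem in the following form, which needs no further assumption on the rays. If (2) defines a facet, then

- $L_\alpha$ has at most four vertices other than $f$ (Theorem 1), and
- the at most four variables that belong to these vertices already define a facet, and they determine all the other coefficients (Corollary 1).

The proof in [1] first analyzes the integer polygons without interior integer points. It then studies how the different representations of an integer point by pairs of rays are related, and uses this to rewrite the equality system of the facet (Lemmas 5–9 there). A second approach, which yields finer information, is due to Cornuéjols and Margot [7] and to Basu, Hildebrand and Köppe [3, 4]. It starts from the correspondence between minimal inequalities and maximal lattice-free sets [6] and from Lovász's classification of these sets in the plane [10]. Since $L_\alpha$ is only inscribed in such a set, a further analysis is needed to bound its vertices. This is done by a reduction algorithm in [7], and by tilting the edges of each type of set in [3, 4].

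Our proof needs none of these results, but it borrows two ideas. The first is to compare unknowns attached to vertices with equations attached to tight integer points, as in [1, Lemma 9] and in the tilting arguments of [3, 4]. The second is that two integer points of the same parity have an integer midpoint. This is the classical argument associated with the Doignon–Bell–Scarf theorem [5, 9, 11] and with the bound on the number of facets of a maximal lattice-free set [10]. The step that is new, to our knowledge, is to use the midpoint to *halve a perturbation*. It shows that four equations, one for each parity class, imply all the others.

Section 2 contains two elementary facts about tight points. Section 3 proves the theorem, and Section 4 derives the reduction to four variables.

## 2 Basic properties of tight points

Fix a valid inequality (2), and define $v^j:=f+\frac1{\alpha_j}r^j$ for $j\in N$. For every $s\in\mathbb R^n$ we have

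$$f+\sum_{j\in N}s_jr^j=(1-\alpha^Ts)f+\sum_{j\in N}\alpha_js_jv^j. \tag{3}$$

Hence $L_\alpha=\operatorname{conv}(\{f\}\cup\{v^j\}_{j\in N})$. In particular, $L_\alpha$ is bounded, and each of its vertices other than $f$ is one of the $v^j$. If $L_\alpha$ is a segment, we regard it as a polygon with one edge and empty interior. A point $(x,s)\in P_I$ is *tight* if $\alpha^Ts=1$.

**Lemma 1**

*(i) If $(x,s)$ is tight, then some edge of $L_\alpha$ contains $x$ and every $v^j$ with $s_j>0$.*

*(ii) The dimension of $\operatorname{conv}(P_I)$ is $n$. If (2) defines a facet, then the vectors $s$ of the tight points $(x,s)$ span $\mathbb R^n$.*

**Proof:** (i) Clearly $x\in L_\alpha$. If $x$ were an interior point, then $f+\mu(x-f)\in L_\alpha$ for some $\mu>1$. Thus $\mu(x-f)=\sum_jt_jr^j$ with $t\ge0$ and $\alpha^Tt\le1$, and the point $(x,t/\mu)\in P_I$ would violate (2). So $x$ lies on an edge. By (3), $x=\sum_j\alpha_js_jv^j$ is a convex combination. Since an edge is a face, it contains every $v^j$ that has positive weight.

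(ii) Choose an integer $q>0$ such that all $qr^j$ are integer. If $(x,s)\in P_I$, then $(x+qr^j,s+qe_j)\in P_I$ for every $j$, where $e_j$ is the $j$-th unit vector. Since $x$ is an affine function of $s$, the dimension is $n$. A facet therefore contains $n$ tight points with affinely independent vectors $s$. These vectors lie in the hyperplane $\alpha^Ts=1$, which misses the origin, so they are linearly independent. ■

## 3 A bound on the number of vertices of $L_\alpha$

We now prove the main result.

**Theorem 1** *Let $\sum_{j\in N}\alpha_js_j\ge1$ define a facet of $\operatorname{conv}(P_I)$, with $\alpha_j>0$ for all $j\in N$. Then $L_\alpha$ has at most four vertices other than $f$. In particular, $L_\alpha$ has at most four vertices if $f$ is not a vertex, as is the case when $\operatorname{cone}(\{r^j\}_{j\in N})=\mathbb R^2$.*

Call a function $g:L_\alpha\to\mathbb R$ a *perturbation* if it is affine on each edge and zero in the interior. Its values at the vertices can be chosen freely, and every other value depends linearly on them. By (3) and Lemma 1(i), a perturbation satisfies

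$$g(x)=\sum_{j\in N}\alpha_js_j\,g(v^j)\qquad\text{for every tight point }(x,s). \tag{4}$$

**Proof of Theorem 1:** Suppose that at least five vertices differ from $f$. Divide the tight points $(x,s)$ into classes according to the residue of $x$ modulo 2. There are at most four nonempty classes. Choose one representative $(y,t)$ from each.

Consider a perturbation $g$ whose values at the vertices other than $f$ are unknowns, with $g(f)=0$ if $f$ is a vertex. Requiring $g(y)=0$ for every representative gives at most four homogeneous linear equations in at least five unknowns. Fix a nonzero solution $g$. Then $g(v^j)\ne0$ for some $j$, so the right hand side of (4) is a nonzero linear form in $s$. By Lemma 1(ii), some tight point has $g(x)\neq0$.

As $L_\alpha$ contains only finitely many integer points, we can choose a tight point $(x,s)$ for which $|g(x)|$ is positive and as small as possible. Let $(y,t)$ be the representative of its class. Then $\frac{x+y}2$ is integer, so $\big(\frac{x+y}2,\frac{s+t}2\big)$ is again a tight point of $P_I$. Applying (4) to these three points gives

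$$g\Big(\frac{x+y}2\Big)=\frac{g(x)+g(y)}2=\frac{g(x)}2,$$

which contradicts the choice of $(x,s)$. ■

The following verification shows that the theorem is sharp, whether or not $f$ is a vertex.

**Example 1 (continued):** The points $v^1,\dots,v^4$ lie in the triangle

$$T:=\{x\in\mathbb R^2 : x_2\le1,\ 2x_1+x_2\ge0,\ 2x_1-x_2\le2\},$$

and both choices of $f$ lie in its interior. An integer point in the interior would satisfy $-1<x_2<1$, hence $x_2=0$ and $0<x_1<1$, which is impossible. By (3), every $s\ge0$ with $\sum_js_j<1$ gives an interior point of $T$. Therefore $\sum_js_j\ge1$ is valid. The identities

$$\begin{aligned}
(0,0)&=\tfrac23v^1+\tfrac13v^2, &\qquad (0,1)&=\tfrac34v^2+\tfrac14v^3,\\
(1,1)&=\tfrac14v^2+\tfrac34v^3, &\qquad (1,0)&=\tfrac13v^3+\tfrac23v^4
\end{aligned}$$

give four tight points with linearly independent vectors $s$, so the inequality defines a facet.

The segments $[v^1,v^2]$ and $[v^3,v^4]$ are the intersections of $L_\alpha$ with two sides of $T$, so all four $v^j$ are vertices. The point $f=(\frac12,\frac12)$ is interior to their convex hull. The point $f=(\frac12,-\frac34)$ lies strictly below all of them and is a fifth vertex. ■

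## 4 A reduction to four variables

For $S\subseteq N$, let $P_I(S)$ be the set (1) with only the variables $s_j$, $j\in S$. We finish by deducing the form in which the theorem is applied in [1].

**Corollary 1** *Under the assumptions of Theorem 1, form $S\subseteq N$ by choosing, for each vertex $w\neq f$ of $L_\alpha$, one index $j$ with $v^j=w$. Then*

*(i) $|S|\le4$ and $L_\alpha=\operatorname{conv}(\{f\}\cup\{v^j\}_{j\in S})$,*

*(ii) $\sum_{j\in S}\alpha_js_j\ge1$ defines a facet of $\operatorname{conv}(P_I(S))$, and*

*(iii) $1/\alpha_j=\max\{\mu\geq 0: f+\mu r^j\in L_\alpha\}$ for every $j\in N$.*

**Proof:** (i) This is Theorem 1.

(ii) The inequality is valid, since it arises from (2) by setting the other variables to zero. Let $(x,s)$ be tight. By (i) and (3), there is a point $(x,t)\in P_I$ with $t$ supported on $S$ and $\alpha^Tt\le1$. By validity, this point is tight.

We claim that the vectors $t$ obtained in this way span $\mathbb R^S$. Let $c\in\mathbb R^S$ be orthogonal to all of them, and take a perturbation with $g(v^j)=c_j/\alpha_j$ for $j\in S$. For every tight $(x,s)$, equation (4) applied to $(x,t)$ gives $g(x)=c^Tt=0$. Now (4) and Lemma 1(ii) give $g(v^j)=0$ for all $j$, so $c=0$.

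Thus $P_I(S)$ has $|S|$ affinely independent tight points. Its convex hull has dimension $|S|$ by Lemma 1(ii), so the inequality defines a facet.

(iii) We have $v^j\in L_\alpha$. If $f+\mu r^j\in L_\alpha$ for some $\mu>1/\alpha_j$, then $r^j=\sum_iu_ir^i$ with $u\ge0$ and $\alpha^Tu\le1/\mu<\alpha_j$. By Lemma 1(ii), there is a tight point $(x,s)$ with $s_j>0$. Then $(x,\,s-s_je_j+s_ju)$ belongs to $P_I$ and violates (2), a contradiction. ■
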